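# How Far Can Regularized Least Squares Be from Parzen Windows?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized least squares (RLS) is a Parzen window in which each training point votes with its own weight. Zhang, Peng, and Riedel bounded the distance of these weights from one when the regularization parameter exceeds a barrier set by the row sums of the kernel matrix. We determine the worst case on both sides of the barrier. Let $r$ be the ratio of the barrier to the regularization parameter. For the Gaussian kernel and $m$ points, the largest possible distance tends to $r/(1-r)$ if $r<1$, has order $\log m/\log\log m$ if $r=1$, and is $m^{\theta(r)+o(1)}$ if $r>1$, where

$$\theta(r)=\frac12-\min_{s>0}\frac{\operatorname{arsinh}(r^{-1/2}\cosh s)}{2s}.$$

The upper bounds hold for every positive semidefinite kernel. In dimension $n$, with any number of points, the Gaussian worst case for $r>1$ is $n^{(\theta(r)/2+o(1))n}$. The weights are guaranteed to be nonnegative exactly when $r\le1/2$.

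## Introduction

Parzen windows and RLS both predict with a sum of kernels centered on the training points. The first method takes its coefficients directly from the labels, while the second solves a linear system. Zhang, Peng, and Riedel (2005) connected the two by expanding the solution in a Neumann series whose first term is the Parzen rule. Their estimate of the remainder requires the regularization parameter $\lambda$ to exceed a barrier. In their experiments, the average cross-validated $\lambda$ is below the average barrier on seven of the eleven data sets for which both are reported. It is therefore natural to ask whether anything happens to RLS at the barrier, or whether only the series fails there.

The question concerns the $\infty$-norm of an inverse matrix. Above the barrier it is controlled by diagonal dominance (Varah 1975). Below it, the spectral norm gives a bound of $\sqrt m$. The stability of invertibility under interpolation (Shneiberg 1974) lowers this to some exponent less than $1/2$, without identifying the best one. For general matrices, bounded row sums and a bounded spectral condition number cannot give a bound independent of $m$ (Tessera 2011). That counterexample is not a Gaussian kernel matrix.

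Bounds independent of $m$ are known under geometric assumptions, such as decay away from the diagonal on a separated set (Jaffard 1990) or quasi-uniform points (Hangelbroek, Narcowich, & Ward 2010). Sup-norm results for RLS with random data use embedding or eigenfunction estimates (Fischer & Steinwart 2020; for such estimates with the Gaussian kernel, see Dommel & Pichler 2024). To our knowledge, the worst-case growth was not known for Gaussian kernels or for general positive semidefinite matrices.

Our contributions are: (1) an upper bound for every kernel and every value of $\lambda$; (2) Gaussian samples that match it above, at, and below the barrier; (3) the exact exponent of the dependence on dimension, with no assumption on the positions of the points.

## RLS as a Weighted Parzen Window

Let $x_1,\dots,x_m\in\mathbb R^n$ have labels $y_i\in\{-1,1\}$. Points may be repeated. After rescaling the inputs, the Gaussian kernel is $k(x,x')=e^{-|x-x'|^2}$. Write $K_{ij}=k(x_i,x_j)$. An unmarked norm $\|\cdot\|$ is the $\infty$-norm, which for a matrix is the largest absolute row sum.

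RLS returns $f=\sum_i c_ik(x_i,\cdot)$ with $c=(K+\lambda mI)^{-1}y$. Put

$$A=\frac{K}{\lambda m},\qquad H=I-(I+A)^{-1}.$$

Then $f(x_i)=(Hy)_i$, and

$$f=\frac1{\lambda m}\sum_i w_iy_ik(x_i,\cdot),\qquad w_i=y_i\big((I+A)^{-1}y\big)_i=1-y_i(Hy)_i. \tag{1}$$

The Parzen rule has all $w_i=1$. We measure the distance between the methods by

$$\mathcal L=\max_{y}\max_i|w_i-1|=\|H\|. \tag{2}$$

This is also the largest fitted value that labels $\pm1$ can produce, that is, the Lebesgue constant of RLS on the sample.

We call $\|A\|$ the *ratio* of the sample. The condition of Zhang et al. is $\lambda>(\|K-I\|-1)/m$, which reads $\|A\|<1+2/(\lambda m)$. Repeating all points equally often changes neither $\|A\|$ nor $\mathcal L$, and makes the last term as small as we wish. So the barrier is at ratio one.

Let $W_m(r)$ be the supremum of $\mathcal L$ over Gaussian samples of size $m$, in any dimension, and over all $\lambda$ giving ratio at most $r$. Let $W^{(n)}(r)$ be the corresponding supremum over samples of any size in $\mathbb R^n$. Adding a point and moving it to infinity shows that $W_m(r)$ is nondecreasing in $m$.

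## Upper Bound for the Weights

In this section the kernel need only be positive semidefinite. For $0\le a\le1$ define

$$g(a)=\sup_{s>0}\frac{\sinh^2(as)}{\cosh^2s}.$$

For $r>1$ put

$$\alpha=\min_{s>0}\frac{\operatorname{arsinh}(r^{-1/2}\cosh s)}{s},\qquad \theta=\theta(r)=\frac{1-\alpha}2. \tag{3}$$

The function being minimized tends to infinity as $s\to0$, and to $1$ from below as $s\to\infty$. Hence the minimum is attained, $0<\alpha<1$, and $g(\alpha)=1/r$.

We reduce an $\ell^p$ estimate to an inequality between two numbers. This method comes from the theory of symmetric Markov semigroups (Liskevich & Perelmuter 1995).

**Lemma 1** *Let $A$ be symmetric and positive semidefinite with $\|A\|\le r$. Let $2\le p<\infty$ and $g_p=g(1-2/p)$. If $rg_p<1$, then*

$$\|(I+A)^{-1}\|_p\le\frac1{1-rg_p}.$$

**Proof** Given $v\in\mathbb R^m$, set $u_i=|v_i|^{p/2}\operatorname{sgn}v_i$ and $z_i=|v_i|^{p-1}\operatorname{sgn}v_i$. We claim that

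$$\left|\frac{v_iz_j+v_jz_i}2-(1+g_p)u_iu_j\right|\le g_p\,\frac{|v_i|^p+|v_j|^p}2. \tag{4}$$

This is clear if $v_iv_j=0$. Otherwise write $|u_i/u_j|=e^{2s}$ and $a=1-2/p$. After division by $|u_iu_j|$, the claim becomes

$$|\cosh2as-1-g_p|\le g_p\cosh2s.$$

It holds because

$$0\le\cosh2as-1=2\sinh^2as\le2g_p\cosh^2s=g_p(1+\cosh2s).$$

Multiplying (4) by $|A_{ij}|$ and summing gives

$$z^TAv\ge(1+g_p)\,u^TAu-rg_p\|v\|_p^p\ge-rg_p\|v\|_p^p.$$

By Hölder's inequality,

$$\|v\|_p^{p-1}\|(I+A)v\|_p\ge z^T(I+A)v\ge(1-rg_p)\|v\|_p^p.\qquad\blacksquare$$

**Lemma 2** *Suppose the ratio is at most $r$ and $m\ge8$. Then*

$$\mathcal L\le\begin{cases} r/(1-r),&r<1,\\ 1+2e\log m/\log\log m,&r=1,\\ 1+2m^{\theta}\log m,&r>1.\end{cases}$$

*For $r>1$, $2\le p<1/\theta$ and every $m$, we also have*

$$\|(I+A)^{-1}\|_p\le\frac1{1-t^2},\qquad t=\frac{1-2/p}{1-2\theta}. \tag{5}$$

**Proof** The first case is the Neumann series argument of Zhang et al. In the other cases we use $\mathcal L\le1+m^{1/p}\|(I+A)^{-1}\|_p$.

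Let $r>1$. Since $\sinh(tx)\le t\sinh x$ for $0\le t\le1$ and $x\ge0$, we have $g(t\alpha)\le t^2/r$. Lemma 1 gives (5). Choose $p$ so that $t=1-1/\log m$. Then $1/p=\theta+\alpha/(2\log m)$, so $m^{1/p}\le2m^\theta$, and $1/(1-t^2)\le\log m$.

Let $r=1$. From $\sinh(as)\le e^{-(1-a)s}\sinh s$ we get

$$g_p\le\sup_{s>0}e^{-4s/p}\tanh^2s.$$

For $s\ge\frac14\log p$, the first factor is at most $e^{-(\log p)/p}$. For smaller $s$, the second is at most $1-e^{-2s}\le1-p^{-1/2}$. Thus $1-g_p\ge(\log p)/(2p)$. Take $p=\log m$. ∎

## Layered Gaussian Samples

The model for our lower bound is a lazy random walk on a regular tree, whose $\ell^p$ spectrum is known to depend on $p$ (Figà-Talamanca & Picardello 1983). The difficulty is to imitate it with a Gaussian kernel. Consecutive levels must interact strongly, while levels two steps apart must hardly interact at all. For single points the triangle inequality forbids this. We show that it is possible for groups of points.

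A *layered system* is a list of finite, compactly supported measures $\mu_0,\mu_1,\dots$ on a Euclidean space such that

$$Q_{ij}=\int k(x,x')\,d\mu_j(x')$$

has the same value for all $x$ in the support of $\mu_i$. We call $Q$ the *quotient*. The product of two systems has layers $\mu_j\otimes\mu_j'$. Since the Gaussian kernel factors over coordinates, its quotient is $Q_{ij}Q'_{ij}$.

We identify a finite multiset with its counting measure. Finitely many such layers together form a sample, and $K$ acts as $Q$ on vectors that are constant on layers. Writing $\Lambda=\lambda m$, we obtain

$$\|K\|=\|Q\|,\qquad \mathcal L\ge\|I-(I+Q/\Lambda)^{-1}\|. \tag{6}$$

Two simple systems will be used. The *line* has one-point layers $\{hj\}\subset\mathbb R$ and quotient $e^{-h^2(i-j)^2}$. The *star*, with parameters $b>1$ and $N\ge1$, has $N_j=\lceil Nb^{2j}\rceil$ points in layer $j$. Each lies at distance $\sqrt{j\log b}$ from the origin, on a coordinate axis of its own. Its quotient is

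$$N_jb^{-i-j}+\mathbf 1_{i=j}(1-b^{-2j})=Nb^{j-i}\gamma_{ij},\qquad 1\le\gamma_{ij}\le1+1/N. \tag{7}$$

The third system has a hierarchical geometry like that of the generalized random energy model (Derrida 1985).

**Lemma 3** *Let $F$ be a $P\times P$ matrix with nonnegative entries, and let $\eta>0$. There are a number $T>0$ and a layered system of $P$ finite sets of equal size such that*

$$|Q_{ij}/T-(FF^T)_{ij}|\le\eta\quad\text{for all }i,j.$$

**Proof** By continuity we may assume that all entries of $F$ are positive. Take $T=2/\eta$. Put $\tilde F_{il}=\sqrt T\,F_{il}$ for $1\le l\le P$, and $\tilde F_{i,P+1}=1$. For a large integer $D$, define $R_{il}>0$ by

$$\sqrt D\,e^{-R_{il}^2}=\tilde F_{il}/\tilde F_{i,l+1}.$$

As $D\to\infty$, each $R_{il}$ tends to infinity while $R_{il}^2-R_{jl}^2$ stays fixed. Hence $R_{il}-R_{jl}\to0$.

Choose orthonormal vectors indexed by the nonempty words of length at most $P$ over $D$ letters. Layer $i$ consists of the points

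$$x(i,\omega)=\sum_{l=1}^PR_{il}\,e_{\omega_1\cdots\omega_l},\qquad\omega\in\{1,\dots,D\}^P.$$

Fix $\omega$. There are $(1-1/D)D^{P-l+1}$ words $\omega'$ that first differ from it at position $l$. For each of them,

$$|x(i,\omega)-x(j,\omega')|^2=\sum_{l'<l}(R_{il'}-R_{jl'})^2+\sum_{l'\ge l}(R_{il'}^2+R_{jl'}^2).$$

These counts and distances do not depend on $\omega$, so the system is layered. The first sum tends to zero. The total contribution of these words to $Q_{ij}$ therefore tends to

$$\prod_{l'\ge l}De^{-R_{il'}^2-R_{jl'}^2}=\tilde F_{il}\tilde F_{jl}.$$

The contribution of $\omega'=\omega$ tends to $1$. Thus $Q_{ij}\to1+T(FF^T)_{ij}$, and any sufficiently large $D$ will do. ∎

Define $\chi$ on the integers by $\chi(0)=2$, $\chi(\pm1)=1$, and $\chi=0$ elsewhere. The next lemma realizes this pattern on arbitrarily many layers, at a constant cost per layer.

**Lemma 4** *Let $b>1$ and $\delta>0$. There are a number $T>0$ and an infinite layered system of finite sets of equal size, in a space of finite dimension, such that*

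$$|Q_{ij}/T-\chi(j-i)|\le\beta(j-i),\qquad\sum_{u\in\mathbb Z}b^{2|u|}\beta(u)\le\delta$$

*for some sequence $\beta$.*

**Proof** Let $P\ge4$. Put $F_{il}=1$ if $l\equiv i$ or $l\equiv i+1$ modulo $P$, and $F_{il}=0$ otherwise. Then $(FF^T)_{ij}=\chi_P(j-i)$, where $\chi_P$ is the $P$-periodic version of $\chi$.

Repeat the layers of Lemma 3 periodically and take the product with the line. The first inequality holds with

$$\beta(u)=|e^{-h^2u^2}\chi_P(u)-\chi(u)|+\eta e^{-h^2u^2}.$$

The first term is at most $h^2$ for $|u|=1$, at most $2e^{-h^2u^2}$ for $|u|\ge P-1$, and zero elsewhere. The series $\sum_ub^{2|u|}e^{-h^2u^2}$ converges for every $h>0$. So it suffices to choose $h$ small, then $P$ large, and then $\eta$ small. ∎

Call a layered system *$(b,\varepsilon)$-expanding* if its quotient is a positive multiple of $b^{j-i}\gamma_{ij}$, where $0\le\gamma_{ij}\le2$ always and $|\gamma_{ij}-1|\le\varepsilon$ for $|i-j|\le1$. By (7), the star is such a system when $N\ge1/\varepsilon$.

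Exponential growth of inverses is a familiar property of nonsymmetric Toeplitz matrices (Reichel & Trefethen 1992). We need a version that survives our approximations.

**Lemma 5** *Let $r>1$ and $0<\tau<\theta$. Let $s$ attain the minimum in (3), and put $b=e^{2s}$. There are $\varepsilon,C>0$ and a system from Lemma 4 with the following property. Let $Q$ be the quotient of its product with any $(b,\varepsilon)$-expanding system having layers $0,\dots,J$. Then some $\Lambda>0$ and some vector $v$ satisfy*

$$\|Q\|<r\Lambda,\qquad v_0=1,\qquad\|(I+Q/\Lambda)v\|\le Cb^{-2\tau J}.$$

**Proof** Constants in this proof depend only on $r$ and $\tau$. Let $\delta\in(0,1)$ be chosen below. Apply Lemma 4 with $\delta/4$, and take $\varepsilon=\delta/(8b^2)$. The conclusion is unaffected by rescaling $Q$, so we may assume

$$\sum_jb^{|i-j|}|Q_{ij}-Q^0_{ij}|\le\frac\delta2+4b^2\varepsilon=\delta,\qquad Q^0_{ij}=b^{j-i}\chi(j-i).$$

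We have $\|Q^0\|\le2+b+b^{-1}=4\cosh^2s$. Thus $\Lambda=(4\cosh^2s+2\delta)/r$ satisfies $\|Q\|<r\Lambda$. Write

$$Q+\Lambda I=M+E,\qquad M=Q^0+4r^{-1}\cosh^2(s)\,I.$$

In the norm $\|v\|_*=\max_jb^{2\tau j}|v_j|$, we have $\|E\|_*\le3\delta$ and $\|M\|_*\le C$.

By the choice of $s$, $r^{-1}\cosh^2s=\sinh^2\alpha s$. With the convention $v_{-1}=0$, it follows that

$$(Mv)_j=b^{-1}v_{j-1}+(b^\alpha+b^{-\alpha})v_j+bv_{j+1},\qquad j<J.$$

The characteristic roots of this recurrence are $z_1=-b^{\alpha-1}=-b^{-2\theta}$ and $z_2=-b^{-\alpha-1}$. Define

$$v^0_j=\frac{z_1^{j+1}-z_2^{j+1}}{z_1-z_2},\qquad(Gu)_j=b^{-1}\sum_{i<j}v^0_{j-1-i}u_i.$$

Then $v^0_0=1$ and $(Gu)_0=0$. For $j<J$ we have $(Mv^0)_j=0$ and $(MGu)_j=u_j$. Since $|v_j^0|\le Cb^{-2\theta j}$ and $\tau<\theta$, both $\|v^0\|_*$ and $\|G\|_*$ are bounded independently of $J$ and $\delta$.

Choose $\delta$ so that $\|GE\|_*\le1/2$ for all $J$, and solve $v=v^0-GEv$. Then $v_0=1$ and $\|v\|_*\le C$. The vector $(M+E)v$ vanishes in all coordinates $j<J$, and its weighted norm is bounded. Its last coordinate is therefore at most $Cb^{-2\tau J}$ in absolute value. Divide by $\Lambda\ge4/r$. ∎

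## Worst Case for a Given Sample Size

**Theorem 6** *For fixed $r>0$, as $m\to\infty$,*

$$W_m(r)=\begin{cases}r/(1-r)-o(1),&r<1,\\ \Theta(\log m/\log\log m),&r=1,\\ m^{\theta(r)+o(1)},&r>1.\end{cases}$$

**Proof** Lemma 2 gives the upper bounds.

Let $r>1$ and $0<\tau<\theta$. Apply Lemma 5 to the star with a fixed $N\ge1/\varepsilon$. The product sample has at most $Cb^{2J}$ points and ratio less than $r$. By (6), it has $\mathcal L\ge C^{-1}b^{2\tau J}-1$. Since $W_m(r)$ is nondecreasing in $m$,

$$\liminf_{m\to\infty}\frac{\log W_m(r)}{\log m}\ge\tau.$$

Now let $\tau$ increase to $\theta$.

Let $r\le1$. Take the product of the line and the star on layers $0,\dots,J$, with

$$N=J^3,\qquad b=N^2,\qquad h^2=\log N.$$

Its quotient is $Q_{ij}=N^{2-(j-i-1)^2}\gamma_{ij}$. If $S_{ij}=\mathbf 1_{j=i+1}$ is the shift, then $\|N^{-2}Q-S\|=O(1/N)$. With $\Lambda=\|Q\|/r$, the ratio is $r$ and $\|Q/\Lambda-rS\|=O(1/N)$.

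The matrix $(I+rS)^{-1}=\sum_{j=0}^J(-rS)^j$ has norm at most $J+1$. It therefore differs from $(I+Q/\Lambda)^{-1}$ by $O(J^2/N)$ in norm. The first row in (6) gives

$$\mathcal L\ge\sum_{j=1}^Jr^j-O(1/J).$$

For $r<1$ this tends to $r/(1-r)$. For $r=1$ it is $J-o(1)$, and the sample has $\exp(O(J\log J))$ points. Monotonicity in $m$ finishes the proof. ∎

**Corollary 7** *Consider all Gaussian samples of ratio at most $r$, with all labelings.*

*(a) The weights are always nonnegative if and only if $r\le1/2$.*

*(b) For $r>1$, the moment $m^{-1}\sum_i|w_i|^p$ is uniformly bounded if $2\le p<1/\theta$, and is not uniformly bounded if $p>1/\theta$.*

**Proof** Since $H$ is positive semidefinite, $H_{ii}\ge0$. By (1), the minimum of $w_i$ over labelings is then $1-\sum_j|H_{ij}|$. So all weights are nonnegative for all labelings exactly when $\mathcal L\le1$, and (a) follows from Theorem 6.

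The first half of (b) follows from (1) and (5). In the second half, a single weight can contribute $m^{p\theta-1-o(1)}$ to the moment. ∎

## Worst Case for a Given Dimension

The samples above have dimension of order $m$. We now restrict the dimension and allow any sample size. Fix $r>1$ and a Gaussian sample in $\mathbb R^n$ of ratio at most $r$. Let

$$\mu=\frac1{\lambda m}\sum_j\delta_{x_j},$$

so that $\int k(x_i,x)\,d\mu(x)\le r$ for every $i$. To study row $i$ of $H$, translate $x_i$ to the origin. Put $k_0=k(0,\cdot)$ and $\phi=(I+A)^{-1}k_0$, regarded as functions on the sample. Then

$$\sum_j|H_{ij}|=\int|\phi|\,d\mu. \tag{8}$$

Let $B_R$ be the closed ball of radius $R$ about the origin.

**Lemma 8** $\ \mu(B_R)\le4r\,3^n(1+R/\sqrt n)^n$.

**Proof** Put $u(z)=\int_{B_R}e^{-2|z-x|^2}d\mu(x)$. Gaussian integration gives

$$(4/\pi)^{n/2}\int u^2\,dz=\int_{B_R}\int_{B_R}k\,d\mu\,d\mu\le r\mu(B_R)$$

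and $\int u\,dz=(\pi/2)^{n/2}\mu(B_R)$. By Markov's inequality, at least half of the latter integral comes from $B_{R+\sqrt n}$. The Cauchy–Schwarz inequality on that ball yields

$$\mu(B_R)\le4r\pi^{-n/2}\operatorname{vol}(B_{R+\sqrt n})=\frac{4r(R+\sqrt n)^n}{\Gamma(n/2+1)}.$$

Finally, $\Gamma(n/2+1)\ge(n/(2e))^{n/2}$. ∎

The next proof uses the conjugation method of Combes and Thomas (1973).

**Lemma 9** *With $\zeta=1/(6r)$, we have $\int e^{\zeta|x|}\phi^2\,d\mu\le8r\,5^n$.*

**Proof** Fix a unit vector $a$. For complex $z$, let $D_z$ be the diagonal matrix with entries $e^{z\langle a,x_j\rangle}$, and let $A_z=D_zAD_z^{-1}$. For real $t$,

$$e^{t\langle a,x-x'\rangle}k(x,x')=e^{t^2/4}k(x-ta/2,x').$$

The sample and its translate both have Gram matrix $K$, so their cross Gram matrix has spectral norm at most $\|K\|_2$. Hence $\|A_t\|_2\le re^{t^2/4}$.

The matrix $A_z$ is unitarily equivalent to $A_{\operatorname{Re}z}$, so $\|A_z-A\|_2\le3r$ for $|z|\le1$. By the Schwarz lemma, $\|A_\zeta-A\|_2\le1/2$. Since $A$ is positive semidefinite, $\|(I+A_\zeta)^{-1}\|_2\le2$.

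Now $D_\zeta\phi=(I+A_\zeta)^{-1}D_\zeta k_0$, and so

$$\int e^{2\zeta\langle a,x\rangle}\phi^2\,d\mu\le4\int e^{2\zeta\langle a,x\rangle}k_0^2\,d\mu\le4e^{\zeta^2}\int k_0\,d\mu\le8r.$$

Sum over a $1/2$-net of the unit sphere with at most $5^n$ elements. For every $x$, some element $a$ of the net has $\langle a,x\rangle\ge|x|/2$. ∎

For the lower bound we replace the star by concentric spheres.

**Lemma 10** *Fix $b>1$ and $\varepsilon>0$. For all large $n$ there is a $(b,\varepsilon)$-expanding system in $\mathbb R^n$, with layers $0,\dots,J$, such that $b^{2J}=n^{(1/2+o(1))n}$.*

**Proof** Let $\omega$ be uniform on the unit sphere, and put $Y=1-\omega_1$ and $\nu=(n-1)/2$. The density of $Y$ on $[0,2]$ is proportional to $(y(2-y))^{\nu-1}$. Define

$$\psi(u)=-\log\mathbb E\exp(-e^uY).$$

Then $\psi'(\log t)=t\,\mathbb E_tY$, where $\mathbb E_t$ denotes expectation after tilting the density by $e^{-ty}$.

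Integrating the derivative of $y^\nu(2-y)^{\nu-1}e^{-ty}$ over $[0,2]$ gives $t\,\mathbb E_tY\le\nu$. Doing the same for $(y(2-y))^\nu e^{-ty}$ gives

$$2\nu(1-\mathbb E_tY)=t\,\mathbb E_t[Y(2-Y)]\le2t\,\mathbb E_tY.$$

Together these imply

$$\nu(1-\nu/t)\le\psi'(\log t)\le\nu. \tag{9}$$

Put $u_0=\log(n\log n)$, and define $u_j$ by $\psi(u_j)=\psi(u_0)+2j\log b$. Let $J$ be the last index with $u_J\le\log(n^2/\log n)$. By (9), $\psi'=\nu(1+O(1/\log n))$ on $[u_0,\infty)$. Therefore

$$2J\log b=(1+o(1))\,\nu\log n,\qquad u_{j+1}-u_j=O(1/n).$$

Let $\mu_j$ be uniform on the sphere of radius $R_j=(e^{u_j}/2)^{1/2}$, with total mass $e^{\psi(u_j)}$. Rotation invariance makes this a layered system. The average of $k$ between spheres $i$ and $j$ is

$$Z_{ij}=\exp\left(-(R_i-R_j)^2-\psi\Big(\frac{u_i+u_j}2\Big)\right).$$

Thus the quotient is $Z_{ij}/Z_{jj}=b^{j-i}\gamma_{ij}$, where $\gamma_{ij}=Z_{ij}/\sqrt{Z_{ii}Z_{jj}}$. Positive semidefiniteness gives $0<\gamma_{ij}\le1$, and $\gamma_{jj}=1$. Also,

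$$\log\gamma_{j,j+1}=\frac{\psi(u_j)+\psi(u_{j+1})}2-\psi\Big(\frac{u_j+u_{j+1}}2\Big)-(R_{j+1}-R_j)^2.$$

The terms in $\psi$ sum to $O(1/\log n)$ by (9), and $R_{j+1}-R_j=O(R_J/n)=o(1)$. Hence $\gamma_{j,j+1}\to1$ uniformly in $j<J$. ∎

**Theorem 11** *For fixed $r>1$, as $n\to\infty$,*

$$W^{(n)}(r)=n^{(\theta(r)/2+o(1))n}.$$

**Proof** For the upper bound, fix $2\le p<1/\theta$ and let $p'$ be the conjugate exponent. By symmetry, (5) also bounds $(I+A)^{-1}$ on $L^{p'}(\mu)$. Since $\int k_0^{p'}d\mu\le r$, we get $\|\phi\|_{L^{p'}(\mu)}\le C(p,r)$. With $R=\lceil n\log^2n\rceil$, Hölder's inequality and Lemma 8 give

$$\int_{B_R}|\phi|\,d\mu\le C(p,r)\,\mu(B_R)^{1/p}\le n^{(1/(2p)+o(1))n}.$$

For an integer $j\ge R$, Lemmas 8 and 9 and the Cauchy–Schwarz inequality give

$$\int_{B_{j+1}\setminus B_j}|\phi|\,d\mu\le\big(32r^2(45j)^ne^{-\zeta j}\big)^{1/2}.$$

For large $n$ this is at most $e^{-\zeta j/4}$ for all $j\ge R$, so the shells contribute $o(1)$ in total. All these bounds are uniform in the sample. Use (8) and let $p$ increase to $1/\theta$.

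For the lower bound, fix $0<\tau<\theta$. The system supplied by Lemma 5 occupies a fixed number $n_0$ of coordinates. Take its product with the system of Lemma 10 in $\mathbb R^{n-n_0}$, and let $Q,\Lambda,v$ be as in Lemma 5. Let $Z$ be the total mass of the product layers. Draw $m$ independent points from their normalized sum, and set $\lambda=\Lambda/Z$.

The kernel is continuous and the supports are compact, so the uniform law of large numbers applies. Almost surely, as $m\to\infty$,

$$\frac1{\lambda m}\sum_{x_l\text{ in layer }j}k(x,x_l)\longrightarrow\frac{Q_{ij}}\Lambda$$

uniformly for $x$ in the support of layer $i$. For large $m$, the ratio is therefore less than $r$. Moreover, the vector $\tilde v$ that equals $v_j$ on layer $j$ satisfies

$$\|\tilde v\|\ge1,\qquad\|(I+A)\tilde v\|\le2Cb^{-2\tau J}.$$

Hence $\mathcal L\ge(2C)^{-1}b^{2\tau J}-1=n^{(\tau/2+o(1))n}$. Let $\tau$ increase to $\theta$. ∎

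## Discussion

The barrier marks a change in RLS itself. Above it, the weights are bounded independently of the sample size and the dimension. At any fixed factor below it, they can grow polynomially in the first and faster than exponentially in the second. The spectral condition number does not reveal this, since that of $I+A$ is at most $1+r$ throughout. Meanwhile the Parzen function, normalized as in (1), stays in $[-r,r]$ on the sample.

Theorem 6 also shows that Lemma 2 of Zhang et al. is asymptotically sharp. When $\lambda m\to\infty$, their bound on the coefficients becomes $r/(1-r)$ in our normalization.

Formula (3) gives $\theta(2)\approx0.075$, $\theta(5)\approx0.195$ and $\theta(100)\approx0.425$. As $r\to\infty$,

$$\frac12-\theta(r)\sim\frac1{2\sqrt r}\,\min_{s>0}\frac{\cosh s}{s}\approx\frac{0.754}{\sqrt r}.$$

On the seven data sets mentioned in the Introduction, the reported averages correspond to ratios from about 5 to more than 100.

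These are worst-case statements about weights and fitted values. They do not say that such weights occur on those data sets, or that RLS has a large test error. Indeed, Corollary 7 shows that very large weights can occupy only a small fraction of a sample. They can nevertheless occur with random data, since the lower bound in Theorem 11 uses independent points and a value of $\lambda$ that does not change with $m$.

## Summary

We have determined how far the weights of Gaussian RLS can be from the uniform weights of Parzen windows. The weights remain nonnegative up to ratio $1/2$ and uniformly bounded at every fixed ratio below $1$. Beyond that point, one explicit exponent $\theta(r)$ governs their growth in the sample size, their growth in the dimension, and their critical moment. No positive semidefinite kernel has a larger exponent in the sample size than the Gaussian.

We treated the sample size and the dimension separately. When both are restricted, our results give the upper bound $\min\{m,n^{n/2}\}^{\theta(r)+o(1)}$. We have not proved that it is attained throughout that range.
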